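# The Price of Incentivizing without Bonus: Limits of Value-biased Exploration in MDPs and Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-incentivized exploration replaces exploration bonuses by a single estimator that trades likelihood against value. It underlies reward-biased maximum likelihood, MEX and VMG, and it has been presented as a more tractable route to the same regret. We show that it is worse than bonuses both statistically and computationally.

Our statistical lower bounds hold for every way of tuning the trade-off, including adaptive tuning that knows the true model. On one fixed problem where bonuses give regret $\widetilde O(\sqrt T)$, the best value-incentivized learner has regret $\widetilde\Theta(T^{2/3})$. For linear mixture models its worst-case regret is $\widetilde\Theta(dH^2\sqrt T)$, which disproves the $\widetilde O(d\sqrt{H^3T})$ guarantee stated for VMG. Finally, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner that acts by planning in models from the class has polynomial sample complexity on linear mixtures, however it chooses those models.

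## 1 Introduction

An agent that learns online must try actions whose worth it does not yet know. The usual way to make it do so is to add a bonus to poorly estimated state-action pairs. This gives minimax regret in tabular and linear models, but each new model class needs a new bonus.

Kumar and Becker (1982) proposed a method that needs no such design: bias the maximum-likelihood estimator toward models with a high optimal value, and act as if the estimate were true. The method has returned in bandits (X. Liu et al., 2020), reinforcement learning (Mete et al., 2021; Z. Liu et al., 2023), language-model alignment (Cen et al., 2024) and deep world models (Mete et al., 2026).

Yang, Dai, Xiao and Chi (2025) extended it to general-sum Markov games with an algorithm called VMG. They motivate VMG by the intractability of bonuses. Their Theorem 2 states that on linear mixture models it has regret $\widetilde O(d\sqrt{H^3T})$, the minimax rate. This suggests that the bonus can simply be dropped, and leads to the question we study:

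> *Can a value bias replace the exploration bonus at no cost in samples or in computation?*

### 1.1 Contribution

The answer is no on both counts. We call a learner *value-incentivized* if it always acts on a model that is Pareto-optimal for value and likelihood. It may choose any such model in any episode.

- **The exponent of $T$ is worse.** There is a fixed two-step MDP, with a fixed model class, on which a count-based bonus has regret $O(\sqrt{T\log T})$. Every value-incentivized learner has regret $\widetilde\Omega(T^{2/3})$ on it, and this exponent is attained (Theorem 1). It is the familiar exponent of explore-then-commit.
- **The linear mixture rate is $\widetilde\Theta(dH^2\sqrt T)$.** This exceeds the minimax rate by $\sqrt H$ (Theorem 2). Hence Theorem 2 of Yang et al. (2025) is false as stated, and no choice of coefficient repairs it. On a class of tabular MDPs with $S$ states, the loss is a factor $\sqrt{SH}$.
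- **Planning inside the class is intractable.** Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner that follows models from a linear mixture class has regret $\mathrm{poly}(d,H,|\mathcal S|)\,T^{1-\varepsilon}$ (Theorem 3). This covers gradient descent on the biased objective and posterior sampling. Bonus-based methods solve the same problems in polynomial time.

The lower bounds already hold with one player. The statistical ones also cover the duality-gap regularizer that VMG uses in zero-sum games.

### 1.2 Related work

**Upper bounds.** Bonuses give regret $\widetilde O(\sqrt{SAH^3T})$ in tabular MDPs (Azar et al., 2017; Zhang et al., 2024). For $d\ge H$ and large $T$, they give $\widetilde O(d\sqrt{H^3T})$ in polynomial time for linear mixture MDPs and zero-sum games (Zhou et al., 2021; Chen et al., 2022). Analyses of value biasing multiply an estimation complexity by an exploration complexity (Z. Liu et al., 2023; Yang et al., 2025). Our results show that this product can be a property of the method and not only of its analysis. Our upper bound for VMG is the argument of Yang et al. with one factor corrected.

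**Other bonus-free methods.** Cassel and Rosenberg (2026) obtain minimax tabular regret from ensemble quantiles taken separately at each state-action pair. Goo and Hong (2026) obtain minimax Bayesian regret for posterior sampling. Neither method is value-incentivized in our sense.

**Limits of optimism.** It is classical that a greedy learner can settle on a wrong model (Borkar and Varaiya, 1979), and we use this effect. Lattimore and Szepesvári (2017) show that optimism is not asymptotically instance-optimal in linear bandits. Lower bounds for kernel UCB are known for prespecified multipliers that keep the confidence intervals valid; see Xu (2026, Appendix E.4). We know of no earlier minimax separation that holds for every adaptive trade-off between value and likelihood.

**Computational hardness.** Particular optimistic planning problems are NP-hard (Dani et al., 2008; Dann et al., 2018). Like Dann et al., we encode a formula in a small MDP. Closest in spirit is the hardness of proper exploration with linear softmax policies, due to Foster et al. (2025). Theorem 3 is a model-based counterpart that does not refer to any particular objective.

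### 1.3 Paper organization and notation

Section 2 treats two-step problems, Section 3 treats linear mixture Markov games, and Section 4 concludes. The proofs are in the appendix.

Logarithms are natural unless a base is shown. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. The letters $c,C$ denote positive absolute constants, which we have not optimized.

## 2 Two-Step Decision Problems

### 2.1 Problem setting

**Episodic MDP.** An MDP has horizon $H$, a known initial distribution $\rho$ and known rewards in $[0,1]$. Its transition model $f^\star$ belongs to a known class $\mathcal F$. Let $V_f^\pi$ be the expected return of policy $\pi$ from $\rho$ in model $f$, and let $V_f^\star=\max_\pi V_f^\pi$. Let $\pi_f$ be the optimal deterministic policy of $f$, with ties broken by a fixed order on actions. The expected regret over $T$ episodes is
$$R(T)=T\,V^\star_{f^\star}-\mathbb E[\text{total reward}].$$

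**Coin games.** In a *coin game*, a state $s$ is drawn from a distribution $\rho$ on a countable set. The learner then takes one of $A_s<\infty$ actions: it flips one of the coins belonging to $s$, or it *passes*. Coin $k$ returns $\pm1$ with mean $x_k$. Passing flips a known fair coin, for which we write $x_0=0$. The outcome $+1$ leads to a state with reward one, and $-1$ leads to a state with reward zero. The class $\mathcal F$ consists of all vectors $x$ with $|x_k|\le1/2$.

### 2.2 Value-incentivized learners

An *incentive* is a function of one of the forms
$$I(f)=V_f^\star\qquad\text{or}\qquad I(f)=V_f^\star-V_f^{\pi_g}\quad\text{for some } g\in\mathcal F.$$
The second form is the one introduced by Yang et al. (2025).

**Definition 1.** A learner is *value-incentivized* if in each episode $t$ it executes $\pi_{f_t}$ for a model $f_t\in\mathcal F$ such that
$$I_t(f)\ge I_t(f_t)\quad\Longrightarrow\quad \mathcal L_t(f)\ge \mathcal L_t(f_t)-\log t\qquad\text{for all }f\in\mathcal F.\tag{1}$$
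Here $I_t$ is an incentive. The loss $\mathcal L_t$ is the negative log-likelihood of the past episodes, with up to five of the most recent ones omitted. All these choices are made before the episode. They may depend on the history, on private randomness, and on $f^\star$ itself.

The definition includes the following rules.

- Minimize $\mathcal L_t(f)-\alpha_tI_t(f)$, up to error $\log t$, with arbitrary coefficients $\alpha_t\ge0$. This covers episodic reward-biased maximum likelihood, model-based MEX, and VMG (see Section 3.1).
- Maximize $V_f^\star$ over a likelihood ball of arbitrary radius, breaking ties by likelihood. This is optimistic maximum likelihood (Q. Liu et al., 2022).

### 2.3 The statistical price

**Theorem 1.** *There are a coin game and a model $x^\star\in\mathcal F$, neither depending on $T$, with the following properties.*

*(a) Running UCB1 separately in each state gives $R(T)=O(\sqrt{T\log T})$ for every true model in $\mathcal F$.*

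*(b) If the true model is $x^\star$, every value-incentivized learner has*
$$R(T)\ge c\,\frac{T^{2/3}}{\log^3T}\qquad\text{for all }T\ge C.$$

*(c) Minimizing $\mathcal L_t(f)-T^{2/3}V_f^\star$ on all past data gives $R(T)=O(T^{2/3}\log T)$ for every true model in $\mathcal F$.*

The proof is in Appendix A.2. The intuition is that a value bias sets one exchange rate between likelihood and value for the whole problem.

Take a frequent state with some bad coins, and $M$ rare states of probability $M^{-2}$, each with a good coin. A constant fraction of the good coins start with losses. Reviving one of them costs a constant in likelihood and gains about $M^{-2}$ in value. A learner willing to pay that rate also flips each bad coin about $M^2$ times. A learner unwilling to pay it loses about $T/M$. Both losses equal $T^{2/3}$ when $M=T^{1/3}$.

This argument treats a constant coefficient. In general the Pareto frontier is not concave, and the learner can jump between its points. The proof handles this by giving the frequent state bad coins at every dyadic scale.

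## 3 Linear Mixture Markov Games

### 3.1 Problem setting

Consider an $N$-player Markov game with finite state space $\mathcal S$, joint actions $\mathbf a$, and no KL regularization. We use Assumptions 4 and 5 of Yang et al. (2025).

**Assumption 1** (linear mixture). The class is $\mathcal F=\prod_h\Theta_h$, with $\mathbb P_{f,h}(s'|s,\mathbf a)=\phi_h(s,\mathbf a,s')^\top\theta_h$. Each of the $d$ coordinates of $\phi_h$ is a transition kernel, and $\|\phi_h(s,\mathbf a,s')\|_2\le1$. Every $\theta_h\in\Theta_h$ defines a transition kernel and has $\|\theta_h\|_2\le\sqrt d$. The true model lies in $\mathcal F$.

Write $V_{f,n}^{\pi}$ for the value of player $n$, and $V_{f,n}^{\star,\pi^{-n}}$ for her best-response value against the others. We omit $f$ for the true model.

**The VMG algorithm.** In round $t$, VMG computes a Nash or coarse correlated equilibrium $\pi_t$ of $f_{t-1}$. With $\mathcal L_t$ now denoting the loss on all earlier rounds, it sets
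$$f_t\in\arg\min_{f\in\mathcal F}\ \mathcal L_t(f)-\alpha\sum_{n=1}^NV_{f,n}^{\star,\pi_t^{-n}}.\tag{2}$$
It then runs $N+1$ episodes. One follows $\pi_{t,0}=\pi_t$. For each $n$, one follows the policy $\pi_{t,n}$ in which player $n$ best responds to $\pi_t^{-n}$ under $f_t$. Performance is measured by
$$\mathsf{Regret}(T)=\sum_{t=1}^T\frac1N\sum_{n=1}^N\big(V_n^{\star,\pi_t^{-n}}-V_n^{\pi_t}\big).$$

**Reduction to MDPs.** An MDP is a game with $N=1$. It is also a zero-sum game whose second player has one action. In these two cases, (2) uses the first and the second incentive, respectively. With our tie-breaking, round $t$ executes only $\pi_{f_{t-1}}$ and $\pi_{f_t}$, and their data lag by at most five episodes. So VMG satisfies Definition 1, and in both cases
$$R\big((N+1)T\big)\le 6\,\mathbb E[\mathsf{Regret}(T)]+H.\tag{3}$$

### 3.2 The statistical price

**Theorem 2.**

*(a) Let $d\ge4$, $H\ge4\log_2d$ and $C(dH)^4\le T\le e^{cdH}$. There are a two-action MDP with $O(d^{3/2})$ states and a class satisfying Assumption 1 on which every value-incentivized learner has*
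$$R(T)\ge c\,dH^2\sqrt{T/\log T}.$$

*(b) For every game satisfying Assumption 1, VMG with $\alpha=\sqrt T/(NH)$ has $\mathsf{Regret}(T)=\widetilde O(dH^2\sqrt T)$ with probability at least $1-\delta$. The hidden factor is logarithmic in $d,H,N,T,|\mathcal S|$ and $1/\delta$.*

The proof is in Appendix A.3.

**Consequence for VMG.** Fix $d$, take $T$ of order $(dH)^4$ and $\delta=1/T$, and let $H$ grow. By (3), part (a) contradicts the bound $\widetilde O(d\sqrt{H^3T})$ in Theorem 2 of Yang et al. (2025). The error is in the proof of their Lemma 9. It bounds the square of $\int(P-Q)V$ by $4\|V\|_\infty D_{\mathsf{TV}}^2(P,Q)$, where $\|V\|_\infty^2$ is needed. With the coefficient prescribed there, the regret can be as large as $\widetilde\Omega(dH^{5/2}\sqrt T)$. Remark 1 in the appendix shows this directly.

**Tabular MDPs.** Without the normalization $\|\phi_h\|_2\le1$, the construction needs only $S=d+1$ states. It gives a class of two-action tabular MDPs on which every value-incentivized learner has regret $\widetilde\Omega(SH^2\sqrt T)$. A bonus-based learner has regret $\widetilde O(\sqrt{SH^3T})$ there without being told the class.

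### 3.3 The computational price

One might give up exact optimization and choose the model by gradient descent, sampling or an ensemble. The next definition allows all of these.

**Definition 2.** A learner is *certainty-equivalent* if, before each action, it writes down a model $f\in\mathcal F$. With conditional probability at least $1/2$, it then takes an action whose optimal $Q$-value under $f$ is within $1/32$ of the best at the current state. Otherwise it may act arbitrarily.

The model may be chosen in any way and may change at every step. With two actions, the definition also permits $\epsilon$-greedy and Boltzmann noise. The learner's input is $T$ and an explicit description of the class.

**Theorem 3.** *Fix $\varepsilon>0$. Suppose a certainty-equivalent learner runs in time polynomial in its input size and $T$. Suppose it also has*
$$R(T)\le\mathrm{poly}(d,H,|\mathcal S|)\,T^{1-\varepsilon}$$
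*on every two-action MDP satisfying Assumption 1 in which each $\Theta_h$ is an affine image of a box. Then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix A.4. A bonus lets the learner try a path without exhibiting a model in which that path is good. A certainty-equivalent learner must exhibit one, and this can be a satisfiability problem.

The obstruction comes from parameters shared between states. In the full tabular class, where none are shared, an optimistic model can be found efficiently (Jaksch et al., 2010).

## 4 Conclusion

Replacing the bonus by a value bias has a price. It raises the regret exponent from $1/2$ to $2/3$ on a fixed problem, and it loses a factor $\sqrt H$ on linear mixtures. Restricting planning to the model class also turns a polynomial-time problem into an NP-hard one.

The proofs indicate what a substitute for bonuses needs: different exchange rates in different parts of the problem, and the freedom to plan outside the class. Our statistical bounds do not cover learners that sample a model, stop at a local optimum, or re-bias within an episode. We also do not treat a fixed positive KL coefficient or the discounted setting.

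## Appendix A. Proofs of Main Theorems

### A.1 Auxiliary lemmas

In coin games we measure value by the mean of the $\pm1$ outcome. This doubles the regret and does not affect (1).

Draw the outcomes of each coin in advance, and let $Z_k(n)$ be the sum of the first $n$ outcomes of coin $k$. Suppose coin $k$ appears $n_k$ times in the data. Up to a constant, the loss is $\sum_k\ell_k(x_k)$, where
$$\ell_k'(z)=\frac{n_kz-Z_k(n_k)}{1-z^2}.\tag{4}$$
Put $\lambda=8\log T$. By Hoeffding's inequality, each coin satisfies
$$|Z_k(n)-nx_k^\star|\le\sqrt{n\lambda}\tag{5}$$
for all $n\le T$, with probability at least $1-2T^{-3}$.

**Lemma 1.** *If (5) holds at $n=n_k$, then for all $|z|\le1/2$,*
$$\tfrac14n_k(z-x_k^\star)^2-2\lambda\ \le\ \ell_k(z)-\ell_k(x_k^\star)\ \le\ n_k(z-x_k^\star)^2+2\lambda.$$

*Proof.* Let $\Delta=|z-x_k^\star|$. Integrate (4), using $1\le(1-z^2)^{-1}\le4/3$. The difference lies between $\frac12n_k\Delta^2-\frac43\Delta\sqrt{n_k\lambda}$ and $\frac23n_k\Delta^2+\frac43\Delta\sqrt{n_k\lambda}$. The claim follows from
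$$\tfrac43\Delta\sqrt{n_k\lambda}\le\tfrac14n_k\Delta^2+2\lambda.\tag{6}$$
∎

The next result is Lemma 8 of Yang et al. (2025). Its proof uses only that each policy is determined by the past. Let $D_{\mathsf H}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$, and define
$$\mathcal H(f,\pi)=\sum_h\mathbb E_\pi\, D_{\mathsf H}^2\big(\mathbb P_{f,h}(\cdot|s_h,\mathbf a_h),\,\mathbb P_{f^\star,h}(\cdot|s_h,\mathbf a_h)\big),$$
with expectations taken in the true model.

**Lemma 2.** *Under Assumption 1, run $m$ episodes with adaptively chosen policies $\pi_1,\dots,\pi_m$. With probability at least $1-\delta$, for every $j\le m$ and $f\in\mathcal F$, the loss $\mathcal L$ of the first $j$ episodes satisfies*
$$\mathcal L(f^\star)-\mathcal L(f)\le\Gamma-2\sum_{i\le j}\mathcal H(f,\pi_i),\qquad \Gamma=O\big(H\log(2H/\delta)+dH\log(2d|\mathcal S|m)\big).$$

### A.2 Proof of Theorem 1

Both statistical lower bounds come from the following lemma, proved in Appendix A.2.1.

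**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $J=\lceil\log_2T\rceil$, and let $K\ge3$, $M$ and $b$ be positive integers. Suppose a coin game contains, possibly among other states:*

- *a* hub *of probability $w$, whose coins are $K$ coins of true mean $-2^{-j}$ for each $j=1,\dots,J$;*
- *$M$* rare *states of probability $p$, each with a single coin of true mean $1/b$.*

*Suppose also that*
$$pM\le w/2,\qquad b\ge C_0KJ,\qquad 8b^2\le pT\le\frac{Mb^2}{C_0J}.\tag{7}$$
*Then every value-incentivized learner has*
$$R(T)\ge c\min\{Kbw/p,\ MpT/b\}.$$

**Step 1: the construction and part (b).** For each $j\ge j_0$, include a hub and a set of rare states as in Lemma 3, with
$$T_j=2^j,\quad K=3,\quad b_j=\lceil3C_0\rceil j,\quad w_j=j^{-4},\quad M_j=\lceil(w_jT_j)^{1/3}\rceil,\quad p_j=\frac{jM_j}{T_j}.$$
If $j_0$ is a large constant, (7) holds for every block at $T=T_j$, and the blocks have total probability at most one. Put the remaining probability on a state with no coins.

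Both terms in the minimum of Lemma 3 have order $(w_jT_j)^{2/3}$. Hence $R(T_j)\ge cT_j^{2/3}j^{-8/3}$. Since $R$ is nondecreasing, part (b) follows.

**Step 2: part (a).** Let $\sigma=\sum_s\sqrt{A_s\rho(s)}$. Block $j$ contributes
$$\sqrt{(3j+1)w_j}+M_j\sqrt{2p_j}=O(j^{-3/2}),$$
so $\sigma<\infty$. After $m\le T$ visits to $s$, UCB1 has regret $O(\sqrt{A_sm\log T})$ (Auer et al., 2002). The visits do not depend on the actions. Jensen's inequality therefore gives $R(T)=O(\sigma\sqrt{T\log T})$.

**Step 3: part (c).** Let $\alpha=T^{2/3}$. The objective separates over states. At $s$ it is $\sum_k\ell_k(x_k)-\alpha_s\max_kx_k$, where $\alpha_s=\alpha\rho(s)/2$.

Assume that (5) holds for the coins of $s$. Suppose the learner chooses $k$ while $k^\star\ne k$ is truly best. Compare its model with the one in which both coordinates are reset to their true means. With $\Delta=x_k-x_k^\star$, Lemma 1 gives
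$$x^\star_{k^\star}-x^\star_k\le\Delta-\frac{n_k\Delta^2}{4\alpha_s}+\frac{4\lambda}{\alpha_s}.$$
The first two terms vanish if $k$ is the pass. If $k$ is a coin with $n_k\ge1$, their sum is at most $\alpha_s/n_k$.

Gaps are at most one. Counting the first flip of each coin separately, state $s$ contributes at most
$$\sqrt{A_s\rho(s)T}+\alpha_sA_s(1+\log T)+\rho(s)T\min\{1,4\lambda/\alpha_s\}$$
to the regret. Failure of (5) adds at most $2A_s\rho(s)/T^2$. Now use $\min\{1,u\}\le\sqrt u$ and $\sum_sA_s\rho(s)\le\sigma^2$ to obtain
$$R(T)=O\Big(\sigma\sqrt T+\sigma^2\alpha\log T+\sigma T\sqrt{\log T/\alpha}\Big)=O(T^{2/3}\log T).$$
∎

#### A.2.1 Proof of Lemma 3

Set $B=bw/(200p)$. For large $C_0$, (7) implies that $T$ is large, $KJ\le T$, and $4\lambda\le B\le T$.

The *hub cost* is the sum of $|x_k^\star|$ over all flips of hub coins. Passing is optimal at the hub, so the expected hub cost is at most $R(T)$. Let $\mathcal G_t$ be the event that, before episode $t$:

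- the hub cost is at most $BK/3$; and
- every hub coin satisfies (5) at all counts it has reached.

These events decrease in $t$, and $\mathcal G_t$ is determined before episode $t$.

In Steps 1 to 3, fix an episode $t\le T$ in which $\mathcal G_t$ holds. Let $x$ be the learner's model. Counts refer to the data in $\mathcal L_t$. The incentive has the form
$$I(x)=\sum_s\rho(s)\Big(\max_{k\text{ at }s}x_k-x_{\bar\pi(s)}\Big)$$
for a deterministic policy $\bar\pi$. For the first kind of incentive, $\bar\pi$ always passes. The *cost* of a change to $x$ is the resulting increase in $\mathcal L_t$. By (1), a change that does not lower $I$ has cost at least $-\lambda$.

Let $k$ be the learner's action at the hub, and let $k_0$ be the action of $\bar\pi$ there. Put $y=x_k\ge0$ and $\Delta=y-x_k^\star\ge y$. The hub contributes $w(y-x_{k_0})$ to $I$.

**Step 1: a cheap coin is available at every level.** We claim that for every $z\in[0,1/2]$, some hub coin other than $k$ and $k_0$ can be moved to $z$ at cost at most
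$$8Bz+5\lambda.\tag{8}$$
Let $\gamma$ be the smallest of $2^{-1},\dots,2^{-J}$ that is at least $z$. Then $\gamma\le2z+1/T$. Fewer than $K/3$ coins of mean $-\gamma$ have been flipped more than $B/\gamma$ times. So at least three have not, and one of these differs from $k$ and $k_0$. By Lemma 1, moving it to $z$ costs at most
$$(B/\gamma)(2\gamma)^2+4\lambda\le8Bz+4+4\lambda.$$
This proves (8).

It follows that
$$y\ge\lambda/B\quad\Longrightarrow\quad n_k\Delta\le64B.\tag{9}$$
To see this, reset $k$ to its true mean and move a cheap coin to $y$. The maximum at the hub does not fall and $x_{k_0}$ does not rise, so $I$ does not fall. Hence
$$-\lambda\le-\tfrac14n_k\Delta^2+2\lambda+8By+5\lambda.$$
Since $\Delta\ge y$ and $\lambda\le By$, this gives $\frac14n_k\Delta y\le16By$, which is (9).

**Step 2: the incentive can be raised cheaply at the hub.** Suppose $y\le1/4$ and $0\le\eta\le1/4$. We claim that the hub's contribution can be raised by at least $w\eta$ at cost at most
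$$200B\eta+13\lambda.\tag{10}$$
There are three cases.

- Suppose $k=k_0$, so the contribution is zero. Reset $k$ to its true mean and move a cheap coin to $\eta$. The cost is at most $8B\eta+7\lambda$.
- Suppose $k\ne k_0$ and $y\le\max\{\eta,\lambda/B\}$. Move a cheap coin to $y+\eta$. The cost is at most $16B\eta+13\lambda$.
- Otherwise, raise $x_k$ by $\eta$. Here $\eta\le\Delta$ and (9) applies. By (4), (5) and (6), the cost is at most
$$\tfrac43\eta\big(2n_k\Delta+\sqrt{n_k\lambda}\big)\le171B\eta+\tfrac14n_k\eta^2+2\lambda\le187B\eta+2\lambda.$$

**Step 3: few discredited rare coins are tried.** Call a rare coin *stuck* if $n_i\le2b^2$ and $Z_i(n_i)\le-b$. Let $W$ be the set of stuck coins that the learner's policy would flip. Then $x_i\ge0$ for $i\in W$.

By (4), $\ell_i'\ge b$ on $[0,x_i]$, and $\ell_i'(z)\ge b+2b^2z$ on $[-\frac1{2b},0]$. So lowering $x_i$ to $-\frac1{2b}$ reduces the loss by at least $bx_i+\frac14$. It lowers $I$ by at most $px_i$.

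Suppose $y\le1/4$. Lower every coin of $W$ in this way, and apply Step 2 with
$$\eta=\frac pw\sum_{i\in W}x_i\le\frac14.$$
The incentive does not fall. Since $200B\eta=b\sum_{i\in W}x_i$, the total cost is at most $13\lambda-|W|/4$. Therefore $|W|\le56\lambda$.

If instead $y>1/4$, call the episode *saturated*. In that case (9) gives $n_k\le256B$.

**Step 4: counting flips of stuck coins.** Let $F$ be the number of episodes in which $\mathcal G_t$ holds and a stuck coin is flipped.

In a saturated episode, the hub is drawn with probability $w$. The coin then flipped has at most $256B+5$ earlier flips, allowing for the data lag. There are at most $KJ(256B+6)\le262KJB$ such flips in total. So the expected number of saturated episodes is at most $262KJB/w$.

A saturated episode flips a stuck coin with probability at most $Mp$. Any other episode satisfying $\mathcal G_t$ does so with probability at most $56\lambda p$. Using (7) and $\lambda\le8J$,
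$$\mathbb EF\le2MKJb+56\lambda pT\le\frac{450\,Mb^2}{C_0}.\tag{11}$$

**Step 5: many rare coins need many such flips.** Call a rare coin *unlucky* if $Z_i(n)\le-b$ for all $b^2\le n\le2b^2$. Let $Y(n)=Z_i(n)-n/b$. The coin is unlucky whenever
$$Y(b^2)\le-5b\qquad\text{and}\qquad\max_{n\le b^2}\big(Y(b^2+n)-Y(b^2)\big)\le2b.$$
These two events are independent. By the Berry–Esseen theorem, the probability of the first tends to the Gaussian tail $\Phi(-5)$ as $b\to\infty$. By Kolmogorov's inequality, the second has probability at least $3/4$. So for large $C_0$, each rare coin is unlucky with probability at least $c_0:=\Phi(-5)/2$.

On $\mathcal G_{T+1}$, an unlucky coin flipped more than $2b^2$ times contributes at least $b^2-5\ge b^2/2$ to $F$. Let $U$ be the number of rare coins flipped at most $2b^2$ times. Then
$$\mathbb EU\ge c_0M-\frac{2\,\mathbb EF}{b^2}-M\Pr(\mathcal G_{T+1}^c).\tag{12}$$

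**Step 6: combining the bounds.** If $R(T)>c_0BK/24$, the lemma holds. Otherwise, Markov's inequality and (5) give
$$\Pr(\mathcal G_{T+1}^c)\le c_0/8+2T^{-2}\le c_0/4.$$
For $C_0\ge3600/c_0$, (11) and (12) then give $\mathbb EU\ge c_0M/2$.

By Chebyshev's inequality, a given rare state is visited fewer than $pT/2$ times with probability at most $4/(pT)\le c_0/4$. Thus, in expectation, at least $c_0M/4$ rare states have at least $pT/2$ visits and at most $2b^2\le pT/4$ flips. Each pass in such a state loses $1/b$. Hence $R(T)\ge c_0MpT/(16b)$. ∎

### A.3 Proof of Theorem 2

**Step 1: embedding a coin game.** Let $D$ be the power of two with $4D\le d<8D$. Put $L=\lfloor H/4\rfloor\ge\log_2D$ and $M=DL=\Theta(dH)$. The MDP has two actions and the following dynamics.

- With probability $2/3$, the episode starts at the root of a binary tree. The learner walks to one of $D$ leaves and stays there until step $L+1$. At each step $h\in\{L+1,\dots,2L\}$, it either flips the coin indexed by the leaf and $h$, or waits. Waiting at step $2L$ is a pass.
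- With probability $1/3$, the episode starts in one of $D$ waiting states, chosen uniformly. It enters a matching decision state at a step $h$ that is uniform in $\{L+1,\dots,2L\}$. There the learner flips the coin indexed by that state and $h$, or passes.
- A flip or pass leads to an absorbing winning or losing state. The winning state pays one at each step after $2L$. All other rewards are zero.

This MDP has $4D+1$ states. It is a coin game whose rewards are multiplied by $H-2L\ge H/2$. It has a hub with $w=2/3$ and room for $M$ coins, and $M$ rare states with $p=1/(3M)$. Unused positions at the hub hold known fair coins.

**Step 2: checking Assumption 1.** A step with coins has $2D$ positions. For each position $k$, let $P^{k,+}$ and $P^{k,-}$ be the kernels in which that coin always wins or always loses, while all other coins are fair. The kernel of model $x$ is
$$\sum_k\Big(\frac1{4D}+\frac{x_k}2\Big)P^{k,+}+\Big(\frac1{4D}-\frac{x_k}2\Big)P^{k,-}.\tag{13}$$
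At the other steps, use the known kernel with coefficient one. Pad to $d$ kernels with coefficient zero. All coefficients lie in $[-1,1]$, so $\|\theta_h\|_2\le\sqrt d$.

Finally, replace each state by $\lceil\sqrt d\rceil$ identical copies, one of which is chosen uniformly on entry. Every feature entry is then at most $1/\sqrt d$, so $\|\phi_h\|_2\le1$. The copies change the loss by a constant. They do not affect the values or the policies $\pi_f$.

**Step 3: part (a).** Apply Lemma 3 with
$$K=\lfloor M/J\rfloor,\qquad b=\big\lceil\sqrt{C_0JT}/M\big\rceil.$$
The range of $T$ ensures $T\ge C_0M^4$ and $M\ge96C_0J$. We check the hypotheses:

- $pM=w/2$ by construction.
- $T\ge C_0M^4$ gives $b\ge C_0M\ge C_0KJ$.
- $M\ge96C_0J$ gives $K\ge3$ and $8b^2\le32C_0JT/M^2\le pT$.
- The definition of $b$ gives $pT\le Mb^2/(C_0J)$.

Both terms in the minimum have order $M\sqrt{T/J}$. Multiplying by the reward scale proves part (a).

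**Step 4: a decoupling inequality.** Fix a player, policies $\hat\pi_t$, models $\hat f_t\in\mathcal F$, and $\eta>0$. We show that
$$\sum_{t=1}^T\big|V^{\hat\pi_t}_{\hat f_t}-V^{\hat\pi_t}\big|\le\eta\sum_{t=1}^T\sum_{i\le t-2}\mathcal H(\hat f_t,\hat\pi_i)+3\eta HT+\frac{dH^3\log(1+dT)}{2\eta}.\tag{14}$$
By the simulation lemma, the $t$-th difference equals $\sum_h\langle e_{t,h},z_{t,h}\rangle$, where
$$e_{t,h}=\hat\theta_{t,h}-\theta^\star_h,\qquad z_{t,h}=\mathbb E_{\hat\pi_t}\sum_{s'}\phi_h(s_h,\mathbf a_h,s')V^{\hat\pi_t}_{\hat f_t,h+1}(s').$$
Fix $h$ and drop it from the notation. We have $\|e_t\|^2\le4d$ and $\|z_t\|^2\le dH^2$. Values lie in $[0,H]$ and $D_{\mathsf{TV}}^2\le2D_{\mathsf H}^2$, so
$$\langle e_t,z_i\rangle^2\le H^2\min\{1,2q_{t,i}\},$$
where $q_{t,i}$ is the step-$h$ term of $\mathcal H(\hat f_t,\hat\pi_i)$.

Let $\Lambda_t=(H^2/d)I_d+\sum_{i\le t}z_iz_i^\top$. Then
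$$\|e_t\|_{\Lambda_t}^2\le6H^2+2H^2\sum_{i\le t-2}q_{t,i}.$$
The elliptical potential inequality (Hazan et al., 2007) gives
$$\sum_t\|z_t\|^2_{\Lambda_t^{-1}}\le\log\frac{\det\Lambda_T}{\det\Lambda_0}\le d\log(1+dT).$$
To obtain (14), sum the following over $t$ and $h$:
$$|\langle e_t,z_t\rangle|\le\frac{\eta}{2H^2}\|e_t\|^2_{\Lambda_t}+\frac{H^2}{2\eta}\|z_t\|^2_{\Lambda_t^{-1}}.$$

**Step 5: part (b).** We use the decomposition of Yang et al. (2025). Since $\pi_t$ is an equilibrium of $f_{t-1}$, the gap of player $n$ is at most
$$\big(V_n^{\star,\pi_t^{-n}}-V_{f_t,n}^{\star,\pi_t^{-n}}\big)+\big(V_{f_t,n}^{\pi_{t,n}}-V_n^{\pi_{t,n}}\big)+\big(V_n^{\pi_{t,n}}-V_{f_{t-1},n}^{\pi_{t,n}}\big)+\big(V_{f_{t-1},n}^{\pi_t}-V_n^{\pi_t}\big).$$
Let $\eta=1/(N\alpha)=H/\sqrt T$ and $E_n=\sum_t\sum_{i<t}\mathcal H(f_t,\pi_{i,n})$. Sum over $t$ and average over the players.

By (2) and Lemma 2, the first term contributes at most $\eta T\Gamma-2\eta\sum_{n=0}^NE_n$. By (14), the other three contribute at most
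$$\eta E_0+\frac{2\eta}N\sum_{n=1}^NE_n+9\eta HT+\frac{3dH^3\log(1+dT)}{2\eta}.$$
Every $E_n$ has a nonpositive total coefficient. The remaining terms are $\widetilde O(dH^2\sqrt T)$. ∎

**Remark 1** (a direct counterexample for a fixed coefficient). In Step 1, keep only the hub and give all $M$ coins true mean $-1/2$. Run VMG with $N=1$.

Suppose a model recommends passing. Moving any coin $k$ to $1/2$ raises its optimal value by at least $H/8$, and raises the loss by at most $n_k\log3$. So a minimizer of (2) passes only after every coin has been flipped at least $\alpha H/9$ times. Each flip loses at least $H/8$. Hence the regret is $\Omega(H\min\{T,\alpha dH^2\})-O(H)$.

Yang et al. prescribe $\alpha=\widetilde\Theta(\sqrt{T/H})$. For $T\ge d^2H^3$, the regret is then $\widetilde\Omega(dH^{5/2}\sqrt T)$.

### A.4 Proof of Theorem 3

Håstad (2001) proved that, for every $\xi>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a $7/8+\xi$ fraction of the clauses. We take $\xi=1/32$.

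**Step 1: the construction.** Given a formula with $v$ variables and $m$ clauses, put $L=v+m$ and $H=2(L+3)$. Models are indexed by $x\in[-1,1]^v$. An episode proceeds as follows.

- The first $L$ steps form a corridor. At step $j$, the learner continues or quits. Quitting wins with the known probability $q_j=\frac{15}{16}-\frac{j}{32(L+1)}$.
- After the corridor, a clause is drawn uniformly. The learner uses two binary actions to select one of its literals.
- A positive literal of variable $i$ wins with probability $(1+x_i)/2$. A negative one wins with probability $(1-x_i)/2$.
- Winning and losing are absorbing. The winning state pays one in each of the last $H/2$ steps.

Let $P^{i,\pm}$ be the kernels in which variable $i$ is true or false and all other literals are fair. As in (13), use the coefficients $\frac1{2v}\pm\frac{x_i}2$ and copy the states. Then Assumption 1 holds with $d=2v$.

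Let $u(x)$ be the best winning probability after the corridor. It is an average of maxima of affine functions, so it is convex and easy to compute. At a sign vector it equals the fraction of satisfied clauses. Therefore, if $u(x)>29/32$ for some $x$, then some assignment satisfies more than $29/32$ of the clauses. Call such an $x$ a *witness*.

**Step 2: crossing the corridor requires a witness.** Suppose $x$ is not a witness, so that $u(x)\le q_{L+1}$. Under $x$, continuing at step $j\le L$ wins with probability at most $q_{j+1}$. Quitting is then better by at least
$$\frac H2\cdot\frac1{32(L+1)}>\frac1{32}.$$
By Definition 2, a learner that writes down $x$ quits with conditional probability at least $1/2$. The probability that it crosses the corridor in one of $T$ episodes before writing down any witness is therefore at most $T2^{-L}$.

**Step 3: the reduction.** Simulate the learner for $T$ episodes, stopping if it crosses the corridor. Accept if it has written down a witness. The simulation uses only known transitions, so it does not need the true model. It never accepts a formula in which at most $29/32$ of the clauses can be satisfied.

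Now suppose the formula is satisfiable, and take a satisfying assignment as the true model. The optimal value is $H/2$, which is also the largest possible return. Each episode in which the learner quits loses at least $H/32$ in expectation. Thus
$$R(T)\ge\frac{HT}{32}\Pr(\text{the corridor is never crossed}).$$
By the assumed regret bound, there is a $T=\mathrm{poly}(L)$ for which the corridor is crossed with probability at least $1/2$. By Step 2, the simulation accepts with probability at least $1/2-T2^{-L}$, which exceeds $1/3$ for large $L$. It runs in polynomial time and has one-sided error, so $\mathsf{NP}=\mathsf{RP}$. ∎
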